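# Offline Inventory and Pricing under Censored and Dependent Demand: Minimax Regret with Unlimited Consecutive Stockouts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a feature-based pricing and ordering policy from $N$ logged trajectories of length $T$ when demand depends on its previous value and unmet demand is not recorded. Gundem and Qi (2025) gave a regret bound for this problem with a leading term of order $d^2/\sqrt{NT}$ in the feature dimension $d$, a nonparametric imputation error, and three further terms that need not vanish as the data grow. We propose an algorithm that learns only one-period transitions and composes them along stockout runs of any length. With exogenous features, a finite action set $\mathcal A$ and a fixed discount factor, its regret is, up to logarithmic factors,
$$\sqrt{Cd\ln|\mathcal A|/(NT)}+Cd/N+\tau .$$
Here $C$ is a one-period coverage coefficient, and $\tau$ measures how often demand under the optimal policy falls outside the range that the logs reveal. The result allows continuous demand and kernel models. We prove a matching lower bound for all three terms.

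## 1 Introduction

Firms prefer to improve prices and inventory decisions from their sales records, since experiments are expensive. These records show demand only up to the stock on hand. When demand is also serially dependent, a stockout hides the variable that predicts the next period. The best decision then depends on everything observed since demand was last seen.

Gundem and Qi (2025) formalized this problem and treated each such block of history as a state. Their method must see every relevant stockout run in the data. They describe the loss from longer runs as irreducible, and they argue that unbounded runs make offline learning infeasible. We show that both obstacles can be avoided, because a long run is a composition of one-period transitions that can be learned separately.

### 1.1 Motivating Example

Consider a grocer that has always stocked generously and now considers a leaner policy. Its logs contain no stockouts, so they reveal every demand. The lean policy may sell out for several days in a row.

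The longest logged run is zero. The algorithms of Gundem and Qi therefore always take their prescribed safe action, and the unidentifiable term in their bound exceeds the largest possible regret. Yet if the logs contain enough variation in prices and market conditions, they determine the demand law, and hence the value of every policy.

### 1.2 Problem Statement, Main Results and Contributions

Up to logarithms and factors depending on the discount, Theorem 2 of Gundem and Qi bounds the regret by
$$
\Pr\nolimits^{\pi^*}(\mathcal C)\Big[d_*^{2}\sqrt{\tfrac{C_{\rm cov}}{\rho NT}}+(NT)^{-\delta}+\omega_{NT}+\mathrm{TAP}+\mathrm{BAP}\Big]+\mathcal E_{\rm cov}.\tag{1}
$$
Here $d_*$ is an effective dimension, $C_{\rm cov}$ measures coverage of whole history blocks, and $\rho$ is the share of data at the rarest run length. The imputation exponent is $\delta=2/(d+5)$ for their Kaplan–Meier step, and $\omega_{NT}$ is the probability of misestimating the longest run. TAP and BAP are penalties for actions at that longest run. The event $\mathcal C$ excludes longer runs, and $\mathcal E_{\rm cov}$ pays for them. We make three contributions.

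**(i) An Algorithm for Runs of Any Length.** Our algorithm uses no bound on consecutive stockouts, no safe action, no imputation and no features for history blocks.

**(ii) A Sharper Regret Bound.** Theorem 1 removes TAP, BAP, $\omega_{NT}$, $\rho$ and the nonparametric term from (1), and reduces $d_*^2$ to $\sqrt{d_*}$. It replaces block coverage by one-period coverage. It also replaces $\mathcal E_{\rm cov}$ by a term $\tau$ that is zero when the logs reveal the relevant demand range, however long the runs are. If block features and an imputation rule are available, as in their analysis, Corollary 2 gives the $\sqrt d$ rate under block coverage too.

**(iii) Matching Lower Bounds.** Theorem 2 shows that every term in our bound is necessary. This includes the term $Cd/N$, which has no counterpart in (1). Proposition 1 shows that exogeneity of the features, which we assume in a stronger form than they do, cannot be dropped.

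The improvement is statistical. Our algorithm takes quasi-polynomial time for a fixed discount factor, and we do not claim the optimal dependence on that factor.

### 1.3 Literature Review

For single-period problems, Bu et al. (2023) and Kumar and Mouchtaki (2026) study what censored data can identify. Han et al. (2026) obtain near-optimal multi-period rates under coverage of demand levels, Qin et al. (2026) establish information limits, and Chen et al. (2026) treat informative censoring. These multi-period papers work with period-wise demand laws and no pricing decision, so a stockout hides no state. To our knowledge, (1) is the only earlier offline guarantee for the present model.

In fully observed offline reinforcement learning, pessimism gives root-sample rates under single-policy coverage (Jin et al. 2021, Rashidinejad et al. 2021, Xie et al. 2021). Under partial observation, Zhang and Jiang (2025) and Zhu and Lu (2026) study coverage conditions that avoid whole histories. Lee et al. (2023) learn online when all hidden states are revealed after each episode. We need only some logged periods to be revealed, and we allow an infinite-dimensional demand law.

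Several of our tools are borrowed. We use value vectors indexed by the hidden state (Smallwood and Sondik 1973), unnormalized beliefs (Bensoussan et al. 2007), backward policy search (Bagnell et al. 2003), and comparison with the uniformly random policy (Kearns et al. 1999). The regression combines fixed-design confidence widths (Auer 2002), averaged ridge estimates (Zhang et al. 2015), exchangeability (Mourtada and Rosasco 2022), and the elliptical potential argument (Abbasi-Yadkori et al. 2011). The lower bound uses Assouad's method with a bet on a hidden state, in the spirit of Lee and Jamieson (2026).

## 2 Problem Formulation

### 2.1 Underlying Decision Process and Preliminaries

We use the profit and inventory dynamics of Gundem and Qi. The state $(X_t,Y_t,D_{t-1})$ consists of features in a Borel space, stock, and lagged demand. Stock and demand are nonnegative and may be continuous. The firm chooses a price and an order, $A_t=(P_t,O_t)$, from a finite set $\mathcal A$ with $|\mathcal A|\ge2$. Then
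$$
R_t=P_t\min(Y_t,D_t)-C_{1,t}(D_t-Y_t)^+-C_{2,t}O_t-C_{3,t}(Y_t-D_t)^+,\qquad Y_{t+1}=(Y_t+O_t-D_t)^+ .
$$
Costs are known, and $|R_t|\le R_{\max}$ for all values of $(Y_t,A_t,D_t)$. Write $r_t(Y_t,A_t,D_t)=(R_t+R_{\max})/(2R_{\max})\in[0,1]$.

**Assumption 1 (Dynamics).** Given the whole past and $A_t$, the outcome $\omega_t=(D_t,X_{t+1})$ has law $P(dD\mid X_t,D_{t-1},A_t)\,p(dx'\mid X_t)$. Both kernels are unknown.

Thus stock does not affect demand, which is the non-informative censoring condition, and features evolve on their own. Gundem and Qi also call the features exogenous, but they let their law depend on the full state.

**Assumption 2 (Linear or Kernel Structure).** There are a known constant $B$ and a known map $\phi$ into the unit ball of a separable Hilbert space with the following property. Put $F_t=\phi(X_t,D_{t-1},A_t)$. For each measurable $g$ with values in $[0,1]$, there is $\theta_g$ with $\|\theta_g\|\le B$ and
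$$\mathbb E[g(\omega_t)\mid X_t,D_{t-1},A_t]=\langle F_t,\theta_g\rangle=:\mathsf Pg(F_t).$$

This is their linear MDP condition, normalized and imposed only on $\omega_t$. Neither the profit nor the inventory transition has to be linear.

### 2.2 Observed Process and Offline Data

The firm sees $W_t=(X_t,Y_t,Z_{t-1},\Delta_{t-1})$, where $Z_t=\min(Y_t,D_t)$, $\Delta_t=\mathbb I[D_t\le Y_t]$ and $\Delta_{-1}=1$. A policy acts on the history $H_t=(W_0,A_0,\dots,W_t)$. Its value is $\mathcal V(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t$, where $W_0$ has a known law $\nu$. Let $\pi^*$ be a deterministic optimal policy among all history-dependent policies, and let $\mathrm{Regret}(\pi)=\mathcal V(\pi^*)-\mathcal V(\pi)$.

**Assumption 3 (Data).** The logs are $N$ i.i.d. trajectories of $T$ periods, with $NT\ge3$. They are generated by an unknown, possibly history-dependent policy $\pi^b$ from an arbitrary initial law.

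## 3 Learning the Optimal Policy under Censoring

### 3.1 Local Structure of a Stockout Run

Call period $s$ *hidden* if $\Delta_s=0$ and $Y_{s+1}=0$. Equivalently, $D_s$ lies in
$$E_s=\{D:\ D>Y_s,\ D\ge Y_s+O_s\}.$$
In any other period, $D_s$ can be read from $Z_s$ or $Y_{s+1}$. The *anchor* of a time-$t$ history $h$ is the last time $b\le t$ such that $b=0$ or period $b-1$ is not hidden. Thus $h$ determines $D_{b-1}$.

For a function $q$ of demand and $b\le s<t$, use the entries of $h$ to define
$$
(\mathcal T_sq)(D_-)=\mathsf P(\mathbb I_{E_s}q)\big(\phi(x_s,D_-,a_s)\big),\qquad S_hq=(\mathcal T_b\cdots\mathcal T_{t-1}q)(D_{b-1}).\tag{2}
$$
An empty product is the identity.

**Lemma 1.** Let $\pi$ be deterministic and $b\le t$. Condition on a history $H_b$ with anchor $b$ and on $X_{b+1},\dots,X_t$. If periods $b,\dots,t-1$ are all hidden, then $H_t$ equals a single history $h$ determined by this conditioning. For $b\le s\le t$ and bounded $q$,
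$$\mathbb E^\pi\big[\mathbb I[b,\dots,s-1\text{ hidden}]\,q(D_{s-1})\mid H_b,X_{b+1},\dots,X_t\big]=(\mathcal T_b\cdots\mathcal T_{s-1}q)(D_{b-1}).$$

Actions during a run can therefore be compared by carrying their values back to the anchor, one period at a time.

### 3.2 Estimating One-Period Expectations

Given a fold of $M$ trajectories, a function $g$ with values in $[0,1]$ and a vector $f$ in the range of $\phi$, we construct a lower estimate of $\mathsf Pg(f)$.

*Staggering.* For each trajectory $j$, draw an independent offset $s_j$ uniformly from $\{-(T-1),\dots,T-1\}$. For $k=0,\dots,T-1$, slice $k$ takes period $t=s_j+k$ from trajectory $j$. If $0\le t<T$ and $\Delta_{t-1}=1$, denote that period's $(F_t,Y_t,\omega_t)$ by $(F_{kj},Y_{kj},\omega_{kj})$. Otherwise the record is blank, with $F_{kj}=0$ and $Y_{kj}=0$. The offsets give all slices the same design distribution, even when the logs are nonstationary.

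*Regression.* Fix a finite nonempty set $\mathcal U$ of stock levels, such as all levels when stock is a bounded integer. Put $\lambda=1/(B^2T)$. For $u\in\mathcal U$, define
$$
\Lambda_{k,u}=\lambda I+\sum_{j:Y_{kj}\ge u}F_{kj}F_{kj}^\top,\qquad \ell_{k,u}(f)=\langle f,\Lambda_{k,u}^{-1}f\rangle,
$$
$$
m_{k,u}=\sum_{j:Y_{kj}\ge u}\langle f,\Lambda_{k,u}^{-1}F_{kj}\rangle\,g(\omega_{kj})\,\mathbb I[D_{kj}\le u].
$$
Every term is observable, since $D_{kj}\le u\le Y_{kj}$ means that demand was seen.

*Pessimistic averaging.* Let $J=\lceil\log_2N\rceil$. For $c\in\{1,2^{-1},\dots,2^{-J}\}$, put $I_{u,c}=\{k:\ell_{k,u}(f)\le c\}$. Call $(u,c)$ admissible if $|I_{u,c}|\ge T/2$. For a confidence parameter $\kappa\ge1$, let $\mathsf L^\kappa g(f)$ be
$$
\max_{(u,c)\text{ admissible}}\Big\{\frac1{|I_{u,c}|}\sum_{k\in I_{u,c}}m_{k,u}-3\sqrt{c\kappa/T}\Big\},\tag{3}
$$
clipped to $[0,1]$. Set it to zero if no pair is admissible.

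### 3.3 Full Algorithm

Put
$$K=\Big\lceil\frac{\ln NT}{1-\gamma}\Big\rceil,\qquad \kappa_0=\ln\big(2|\mathcal A||\mathcal U|(J+1)NT\big),$$
and choose $\kappa\ge\kappa_0$. Split the trajectories into folds indexed by $0\le s\le t<K$, each of size $M=\lfloor 2N/(K(K+1))\rfloor$. Let $\mathsf L_{t,s}$ be the estimator (3) on fold $(t,s)$. It uses parameter $K\kappa$ when $s=t$ and $\kappa$ when $s<t$. Write $h\oplus(a,\omega)$ for the history observed after action $a$ and outcome $\omega$ follow $h$.

**Algorithm 1 (Anchored Pessimistic Policy Search).** Set $\alpha_K=0$. For $t=K-1,\dots,0$, define the following at each time-$t$ history $h$.

1. *Evaluate.* For each action $a$, let
$$g_{h,a}(D,x')=(1-\gamma)r_t(y_t,a,D)+\gamma\,\alpha_{t+1}\big(h\oplus(a,D,x'),D\big),$$
$$q_{h,a}(D_-)=\mathsf L_{t,t}\,g_{h,a}\big(\phi(x_t,D_-,a)\big).$$
2. *Select.* Define $\widehat{\mathcal T}_s$ and $\widehat S_h$ as in (2), with $\mathsf L_{t,s}$ in place of $\mathsf P$. Let $\widehat\pi(h)$ maximize $\widehat S_hq_{h,a}$ over $a$, breaking ties in a fixed order.
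3. *Update.* Set $\alpha_t(h,\cdot)=q_{h,\widehat\pi(h)}$.

Output $\widehat\pi$, which takes a fixed action from time $K$ on, and the certificate $\underline v=\mathbb E_\nu\,\alpha_0(H_0,D_{-1})$.

The values depend on the possibly hidden lag $D_-$, but the action depends only on $h$. Each regression evaluates its argument only at logged outcomes. An action can therefore be computed recursively with $(|\mathcal A|NT)^{O(K)}$ regressions.

## 4 Theoretical Results

### 4.1 Assumptions and Practical Interpretations

Let $d^\pi=(1-\gamma)\sum_t\gamma^t\Pr^\pi(F_t\in\cdot)$. The logged periods with an uncensored lag define the sub-probability measure
$$\mu=\frac1T\sum_{t<T}\Pr\nolimits^{\pi^b}\big(\Delta_{t-1}=1,\ (F_t,Y_t)\in\cdot\big).$$

**Definition 1 (One-Period Coverage).** For $C\ge1$, a policy $\pi$ is *$(C,\tau)$-covered* if some measurable function $u(f)$ with values in $\mathcal U\cup\{-1\}$ satisfies
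$$d^\pi(G)\le C\,\mu\{(f,y):f\in G,\ y\ge u(f)\}\quad\text{for all measurable }G\subseteq\{u\ge0\},$$
$$\int\Pr\big(D_t>u(f)\mid F_t=f\big)\,d^\pi(df)\le\tau .$$

Setting $u(f)=-1$ charges an uncovered situation entirely to $\tau$, so every policy is covered for some pair $(C,\tau)$. The definition concerns a single period. By contrast, a block with $i$ censored periods contains $i+1$ actions, which contribute a factor $|\mathcal A|^{i+1}$ to its density ratio under uniform logging.

**Managerial insight.** The firm should sometimes have carried ample stock in the situations that matter, just after a period whose demand it saw. It need not have experienced long stockouts.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\int ff^\top d\mu$, and define
$$d_{\rm eff}=\max\Big\{1,\ \sum_j\ln(1+B^2NT\sigma_j)\Big\}.$$
In dimension $d$, the sum is at most $d\ln(1+B^2NT)$. The effective dimension of Gundem and Qi, applied to $\Sigma$, satisfies $NT\sum_{j>d_*}\sigma_j\le\zeta^2d_*$ for their noise parameter $\zeta$. The sum is then at most $d_*\big(\ln(1+B^2NT)+B^2\zeta^2\big)$.

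### 4.2 A Layerwise Regret Analysis

#### Layer 1: One-Period Estimation

Put $\beta=K^2Cd_{\rm eff}/N$ and $\delta(\kappa)=2|\mathcal U|(J+1)e^{-\kappa}$.

**Lemma 2.** Suppose that Assumptions 1–3 hold and that $\pi$ is $(C,\tau)$-covered. For each $\kappa\ge1$ there is a deterministic function $e_\kappa\ge0$ such that, on any fold and for every fixed $g$ and $f$,
$$\mathbb E\big(\mathsf L^\kappa g(f)-\mathsf Pg(f)\big)^+\le\delta(\kappa),\qquad \mathbb E\big(\mathsf Pg(f)-\mathsf L^\kappa g(f)\big)^+\le e_\kappa(f).$$
Moreover,
$$\int e_\kappa(f)\,d^\pi(df)\le\tau+8\beta+25\sqrt{\kappa\beta/T}+\delta(\kappa).$$

The lemma concerns one function at one point. Our proofs never require uniformity over histories or value functions, which is why the dimension enters the leading term only through a square root.

#### Layer 2: The General Regret Bound

**Theorem 1.** Under Assumptions 1–3, for every deterministic $(C,\tau)$-covered policy $\pi$, Algorithm 1 satisfies
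$$
\mathbb E\big[\mathcal V(\pi)-\mathcal V(\widehat\pi)\big]\le\mathcal E:=\frac{2R_{\max}}{(1-\gamma)^2}\left[50K^2\sqrt{\frac{C\,d_{\rm eff}\,\kappa}{NT}}+\frac1{1-\gamma}\Big(\frac{9K^2C\,d_{\rm eff}}{N}+\tau\Big)\right].
$$

The proof is in Appendix C. Taking $\pi=\pi^*$ and $\kappa=\kappa_0$ gives the rate in the abstract. The algorithm does not use $C$, $\tau$ or $u(\cdot)$, so it attains the best trade-off among them.

**Corollary 1 (High Probability).** Let $\epsilon\in(0,1)$ and $G=\lceil\log_2(2/\epsilon)\rceil$. Split the logs into $G$ groups of $N'=\lfloor N/G\rfloor$ trajectories, and assume $N'T\ge3$. Run Algorithm 1 on each group with $\kappa=\kappa_0+\ln(2G/\epsilon)$, and keep the policy with the largest certificate. Under the conditions of Theorem 1, $\mathcal V(\pi)-\mathcal V(\widehat\pi)\le3\mathcal E$ with probability at least $1-\epsilon$. All quantities here are computed with $N'$ in place of $N$.

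#### Layer 3: Known Features for History Blocks

Block coverage does not imply Definition 1 with $\tau=0$. The analysis of Gundem and Qi instead uses known features at each *depth*, meaning the length of the current censoring run, together with an accurate imputation rule. Our method also applies with those inputs.

**Corollary 2.** Keep Assumption 3, fix a depth $n_0$, and replace Assumptions 1 and 2 by the following conditions at depths $i\le n_0$.

- Known features $\phi_i(h,a)\in\mathbb R^d$ linearize $\mathbb E[g(W_{t+1})\mid H_t=h,A_t=a]$, with the normalization of Assumption 2.
- An imputed profit $\widehat R(H_t,A_t,W_{t+1})\in[-R_{\max},R_{\max}]$, fitted on separate data, has absolute bias at most $\xi$ given $(H_t,A_t)$.
- The discounted law of $(i,\phi_i)$ under $\pi^*$ is at most $C_{\rm cov}\ge1$ times its time-averaged law in the logs.

Let $\tau_0=(1-\gamma)\sum_t\gamma^t\Pr^{\pi^*}(H_t\text{ has depth}>n_0)$. The variant of Algorithm 1 in Appendix D satisfies
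$$\mathbb E\,\mathrm{Regret}(\widehat\pi)\lesssim\sqrt{\frac{C_{\rm cov}(n_0+1)d}{NT}}+\frac{C_{\rm cov}(n_0+1)d}{N}+\xi+\tau_0,$$
where $\lesssim$ hides logarithms and factors depending on $R_{\max}$ and $\gamma$.

When $n_0$ is the longest logged run, their partition-size assumption forces $n_0+1\le1/\rho$. The first term is then at most $\sqrt{C_{\rm cov}d/(\rho NT)}$, a factor $d^{3/2}$ below theirs. Also, $\tau_0$ is at most $\gamma^K$ plus the probability of a longer run in the first $K$ periods, which is the probability that $\mathcal E_{\rm cov}$ pays for. No alignment penalty appears.

#### Layer 4: What Cannot Be Improved

**Theorem 2.** Fix $\gamma\in(0,1)$, integers $d\ge6$, $A\ge2$ and $N,T\ge2$, and reals $C\ge6$ and $\tau\in[0,1]$. For every learning rule there is an instance of Assumptions 1–3, with dimension $d$, $B=\sqrt d$, $R_{\max}=1$, $|\mathcal A|\le A$ and $\mathcal U=\{1\}$, in which $\pi^*$ is $(C,\tau)$-covered and
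$$\mathbb E\,\mathrm{Regret}(\widehat\pi)\ge c_0\gamma\min\Big\{1,\ \sqrt{\frac{Cd\ln A}{NT}}+\frac{Cd}{N}+\tau\Big\}.$$
Here $c_0>0$ is an absolute constant.

For fixed $\gamma$, Theorems 1 and 2 determine the minimax regret up to powers of $\ln(dNT)$. The next result explains the roles of Definition 1 and Assumption 1.

**Proposition 1.** Fix $\gamma\in(0,1)$, $N\ge1$, $T\ge3$ and any learning rule.

(a) Some instance of Assumptions 1–3, with $d=4$, $R_{\max}=1$ and two actions, has expected regret at least $\gamma/4$. In this instance no run exceeds two periods, block density ratios are at most 8, and censored demands are known to any prescribed accuracy.

(b) If $X_{t+1}$ may depend on $D_{t-1}$, then some instance of the remaining assumptions, with $d=5$, $R_{\max}=1$, two actions and a $(10,0)$-covered $\pi^*$, has expected regret at least $\gamma^2/4$.

By part (a), block coverage cannot replace Definition 1 when only the underlying process is known to be linear.

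## 5 Conclusion

For a fixed discount factor, censored and dependent demand admits a regret rate of $\sqrt{Cd\ln|\mathcal A|/(NT)}+Cd/N+\tau$, and this rate is optimal up to logarithms. The loss that persists with unlimited data comes from demand situations that the logs never reveal. Stockout runs longer than those in the logs cause no such loss. The sharp dependence on $1-\gamma$ and the existence of a polynomial-time algorithm with this rate remain open.

## Appendix A: Organization of the Appendix

Appendix B decomposes the regret. Appendices C, D and E prove Theorem 1, the corollaries and Theorem 2. Appendix F proves Proposition 1 and the two lemmas.

## Appendix B: Regret Decomposition

Write $\Gamma=1/(1-\gamma)$, $n=NT$ and $v(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tr_t$. Differences in $\mathcal V$ equal $2R_{\max}\Gamma$ times differences in $v$. The symbol $\mathbb E^\pi$ averages over a fresh trajectory with the data fixed. The symbol $\mathbb E$ averages over the data and offsets.

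Define the evaluation and selection gaps
$$\mathrm{Ev}_t=\mathsf Pg_{H_t,A_t}(F_t)-q_{H_t,A_t}(D_{t-1}),\qquad \mathrm{Sel}_t=q_{H_t,A_t}(D_{t-1})-\alpha_t(H_t,D_{t-1}).$$
For every policy $\pi$,
$$\mathbb E^\pi\,\mathsf Pg_{H_t,A_t}(F_t)=\mathbb E^\pi\big[(1-\gamma)r_t+\gamma\alpha_{t+1}(H_{t+1},D_t)\big].$$
Multiplying by $\gamma^t$ and telescoping gives
$$
(1-\gamma)\mathbb E^\pi\sum_{t<K}\gamma^tr_t-\underline v=\sum_{t<K}\gamma^t\,\mathbb E^\pi[\mathrm{Ev}_t+\mathrm{Sel}_t].\tag{4}
$$

For fixed $(h,a)$, the function to which $\mathsf L_{t,s}$ is applied depends only on folds $(t,s')$ with $s'>s$ and folds $(t',\cdot)$ with $t'>t$. It is therefore independent of fold $(t,s)$. We apply Lemma 2 conditionally on the other folds.

## Appendix C: Proof of Theorem 1

Let $\Xi_1=(\underline v-v(\widehat\pi))^+$ and $\Xi_2=(v(\pi)-\underline v)^+$, so that $v(\pi)-v(\widehat\pi)\le\Xi_1+\Xi_2$. Our choices give $K\ge\max(2,\Gamma)$, $\gamma^K\le1/n$, and
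$$|\mathcal A|\,\delta(\kappa)\le1/n,\qquad |\mathcal A|^K\delta(K\kappa)\le e^{\kappa_0-\kappa}/n .$$

**Step 1: The certificate is valid.** Under $\widehat\pi$, we have $\mathrm{Sel}_t=0$. The law of $(H_t,D_{t-1},A_t)$ under any policy has density at most $|\mathcal A|^{t+1}$ with respect to its law under uniformly random actions. Since $r_t\ge0$, equation (4) gives
$$\Xi_1\le\sum_{t<K}\gamma^t|\mathcal A|^K\,\mathbb E^{\rm unif}(-\mathrm{Ev}_t)^+ .$$
A trajectory of the uniform policy is independent of the data. Fubini's theorem and Lemma 2 yield
$$\mathbb E\,\Xi_1\le\Gamma e^{\kappa_0-\kappa}/n.\tag{5}$$

**Step 2: Evaluation gaps.** A trajectory of $\pi$ is also independent of the data. Hence
$$
\mathbb E\sum_{t<K}\gamma^t\,\mathbb E^\pi(\mathrm{Ev}_t)^+\le\Gamma\int e_{K\kappa}(f)\,d^\pi(df)\le\Gamma\big(\tau+8\beta+25\sqrt{K\kappa\beta/T}+1/n\big).\tag{6}
$$

**Step 3: Selection gaps.** Fix $t$, and split $\mathbb E^\pi\mathrm{Sel}_t$ according to the anchor $b$ of $H_t$. Condition as in Lemma 1, and let $h$ be the history given there. The conditional contribution of anchor $b$ is $S_hq_{h,\pi(h)}-S_hq_{h,\widehat\pi(h)}$. Because $\widehat\pi(h)$ maximizes $\widehat S_hq_{h,a}$, this is at most
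$$
\big(S_hq_{h,\pi(h)}-\widehat S_hq_{h,\pi(h)}\big)^++\sum_{a\in\mathcal A}\big(\widehat S_hq_{h,a}-S_hq_{h,a}\big)^+.\tag{7}
$$
For fixed $a$, put $\widehat q_t=q_{h,a}$ and $\widehat q_s=\widehat{\mathcal T}_s\widehat q_{s+1}$. Linearity of the true operators gives
$$S_hq_{h,a}-\widehat S_hq_{h,a}=\sum_{s=b}^{t-1}\Big(\mathcal T_b\cdots\mathcal T_{s-1}\big(\mathcal T_s\widehat q_{s+1}-\widehat{\mathcal T}_s\widehat q_{s+1}\big)\Big)(D_{b-1}).$$
The operators $\mathcal T_s$ are positive and do not depend on the data. We may therefore move positive parts and data expectations inside them to obtain an upper bound. Let $\bar e=e_\kappa+1/n$. By Lemmas 2 and 1, the data expectation of (7) is at most
$$
\sum_{s=b}^{t-1}\Big(\mathcal T_b\cdots\mathcal T_{s-1}\,\bar e\big(\phi(x_s,\cdot,a_s)\big)\Big)(D_{b-1})
=\sum_{s=b}^{t-1}\mathbb E^\pi\big[\mathbb I[b,\dots,s-1\text{ hidden}]\,\bar e(F_s)\mid H_b,X_{b+1},\dots,X_t\big].
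$$
Now average over the conditioning, on the event that $H_b$ has anchor $b$, and sum over $b$. For fixed $s$, the resulting events say that $H_s$ has anchor $b$, so they are disjoint. Thus
$$\mathbb E\big(\mathbb E^\pi\mathrm{Sel}_t\big)^+\le\sum_{s<t}\mathbb E^\pi\bar e(F_s).$$
Since $\sum_{t>s}\gamma^t=\gamma^{s+1}\Gamma$,
$$
\sum_{t<K}\gamma^t\,\mathbb E\big(\mathbb E^\pi\mathrm{Sel}_t\big)^+\le\gamma\Gamma^2\big(\tau+8\beta+25\sqrt{\kappa\beta/T}+2/n\big).\tag{8}
$$

**Step 4: Combined bound.** By (4), $\mathbb E\,\Xi_2$ is at most $\gamma^K$ plus the bounds in (6) and (8). We have $\Gamma+\gamma\Gamma^2=\Gamma^2$, $\Gamma\le K$ and $4/n\le\beta$. Adding (5) gives
$$
\mathbb E\,\Xi_1+\mathbb E\,\Xi_2\le\Phi:=\Gamma^2(\tau+9\beta)+50\,\Gamma K\sqrt{\kappa\beta/T}.\tag{9}
$$
Finally, $2R_{\max}\Gamma\Phi=\mathcal E$. ∎

## Appendix D: Proofs of the Corollaries

### D.1 Proof of Corollary 1

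By (9) and Markov's inequality, each group has $\Xi_2\le2\Phi$ with probability at least $1/2$. The groups are independent. Hence the largest certificate is at least $v(\pi)-2\Phi$ with probability at least $1-\epsilon/2$.

Since $\Phi\ge\Gamma/(N'T)$, inequality (5) gives $\Pr(\Xi_1>\Phi)\le\epsilon/(2G)$ for each group. A union bound shows that $v(\widehat\pi)\ge v(\pi)-3\Phi$ with probability at least $1-\epsilon$. ∎

### D.2 Proof of Corollary 2

Place $\phi_i$ in the $i$th copy of $\mathbb R^d$ inside $\mathbb R^{(n_0+1)d}$, and replace $B$ by $B\sqrt{n_0+1}$. In Section 3.2, use every period of depth at most $n_0$, take $W_{t+1}$ as the outcome, and delete all restrictions and indicators involving $u$. The proof of Lemma 2 applies with $|\mathcal U|=1$, all stock levels treated as equal, and no demand-tail term.

Let $\widehat r$ be the normalized imputed profit, and define
$$g_{h,a}(w')=(1-\gamma)\widehat r(h,a,w')+\gamma\alpha_{t+1}(h,a,w').$$
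At depth $i\le n_0$, let $q_{h,a}=\mathsf L_{t,t}g_{h,a}(\phi_i(h,a))$. At larger depths, let $q_{h,a}=0$. Act greedily and set $\alpha_t(h)=\max_aq_{h,a}$.

For the analysis, use $\widehat r$ at depths up to $n_0$ and the true reward at larger depths. This changes each policy's $\mathcal V$ by at most $\Gamma\xi$. Identity (4) holds with $\mathrm{Sel}_t\le0$, and $\mathrm{Ev}_t\in[0,1]$ at depths above $n_0$. These depths contribute nothing in Step 1 and at most $\Gamma\tau_0$ in Step 2.

The expected regret is therefore at most $\mathcal E+2\Gamma\xi$, with $C=C_{\rm cov}$, $\tau=\tau_0$ and dimension $(n_0+1)d$. ∎

## Appendix E: Proof of Theorem 2

**Step 1: The instances.** Put $k=\lfloor d/3\rfloor-1\ge d/8$ and $m=\lfloor\log_2A\rfloor\ge(\ln A)/2$. Orders are zero, $C_{1,t}=1$, and the other costs vanish. There are $2^m$ prices in $(0,1]$, labeled by $a\in\{\pm1\}^m$. The feature $X_t\in\{0,\dots,k\}$ is a market label that never changes.

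Demand is $0$, $1$, or one of $2m$ distinct signals $z_{j,b}\in(0,1)$, where $j\le m$ and $b=\pm1$. The unknown parameter is $\psi\in\{\pm1\}^{k\times m}$. Set $\psi_{0j}=0$ and fix $\vartheta\in(0,1/2]$. In market $x$, demand evolves as follows.

- After lag $0$ or $1$, it equals $z_{j,b}$ with probability $(1+\vartheta b\psi_{xj})/(2m)$.
- After lag $z_{j,b}$, it equals $\mathbb I[a_j\ne b]$.

Let $\phi$ be the indicator vector of the market and of the period's type: signal draw, correct bet, or wrong bet. This map does not depend on $\psi$. It satisfies Assumption 2 in dimension $3(k+1)\le d$ with $B=\sqrt d$.

Fix $w,\chi\in[0,1]$. In deployment, $Y_0=D_{-1}=0$ and each nonzero market has probability $w/k$. In the logs, $Y_0=T$, $D_{-1}=0$, prices are uniform, and each nonzero market has probability $\chi w/k$. Market 0 takes the remaining mass in both cases.

**Step 2: Coverage.** Logged stock is at least 1 in every period $t<T$. Within a market, each of the three types has logged frequency at least $1/6$. If $\chi=6/C$, then $u\equiv1$ shows that every policy is $(C,0)$-covered. If $\chi=0$, take $u=1$ on market 0 and $u=-1$ elsewhere. Every policy is then $(C,w)$-covered.

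**Step 3: Reduction to testing.** In deployment, stock stays at zero, profit is $-D_t$, and every signal is hidden. Expected profit at even times does not depend on the policy. At an odd time, price $a$ has conditional expected loss
$$\frac12-\frac{\vartheta}{2m}\sum_ja_j\psi_{xj}.$$
Thus $a=\psi_x$ is optimal in each nonzero market, and every period contributes nonnegative regret. Keeping only time 1 gives
$$\mathbb E\,\mathrm{Regret}\ge\frac{\gamma w\vartheta}{km}\sum_{x=1}^k\sum_{j=1}^m\Pr\big(\widehat a_j(x)\ne\psi_{xj}\big),$$
where $\widehat a(x)$ is the rule's time-1 price in market $x$. It depends only on the logs, on $x$ and on the rule's randomization.

Suppose that flipping any one coordinate of $\psi$ changes the law of the logs by at most $1/2$ in total variation. The two corresponding error probabilities then sum to at least $1/2$. The regret averaged over $\psi$ is therefore at least $\gamma w\vartheta/4$.

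**Step 4: Three choices of parameters.** Each choice below meets this total variation condition.

1. Take $\chi=6/C$, $w=1$ and $\vartheta=\min\{1/2,\sqrt{Ckm/(36NT)}\}$. Flipping $\psi_{xj}$ affects only signal draws in market $x$. Each draw contributes Kullback–Leibler divergence $\frac\vartheta m\ln\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2/m$, and their expected number is at most $6NT/(Ck)$. The total divergence is at most $1/2$, so Pinsker's inequality applies.
2. Take $\chi=6/C$, $\vartheta=1/2$ and $w=\min\{1,Ck/(12N)\}$. Market $x$ appears in the logs with probability at most $1/2$, and otherwise the two laws agree.
3. Take $\chi=0$, $\vartheta=1/2$ and $w=\tau$. The logs do not depend on $\psi$.

The largest of the three resulting bounds proves the theorem. ∎

## Appendix F: Proofs of the Proposition and Lemmas

### F.1 Proof of Proposition 1

Use the costs and zero orders of Appendix E, two prices labeled $\pm1$, and zero stock in deployment. The features include the phase $t\bmod3$. Put $L=2N(T+1)$ and draw the unknown parameter $\psi$ uniformly from $\{\pm1\}^L$. Unreachable states are assigned any transition listed for their phase.

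(a) The features also contain an index $i$, drawn uniformly from $\{1,\dots,L\}$ in each period. Choose distinct codes $z(\psi')$, for $\psi'\in\{\pm1\}^L$, in an arbitrarily short subinterval of $(0,1)$. Demand is as follows.

- In phase 0, it is $z(\psi)$.
- In phase 1, after lag $z(\psi')$, it is $\mathbb I[a\ne\psi'_i]$.
- In phase 2, it is 0.

Four indicator features suffice: phase 0, the two outcomes of phase 1, and phase 2. They do not depend on $\psi$. The logs use zero stock and uniform prices, with the same initial law as in deployment.

Each cycle ends uncensored and restarts from the same law. Runs therefore have length at most two, and block density ratios are at most $2^3$. A censored demand is either a code or 1, and the phase tells which.

The optimal policy never bets wrongly. The logs depend on $\psi$ only at logged indices. With probability at least $1/2$, the index at time 1 is not among them, and the learner then errs with probability $1/2$. The average regret is at least $\gamma/4$.

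(b) Use the following cycle.

- In phase 0, demand is $z_b$, where $b$ is a fair sign and $z_{-1}\ne z_1$ lie in $(0,1)$.
- In phase 1, demand repeats its lag $z_b$, and the next features contain $(i,b\psi_i)$ with $i$ uniform.
- In phase 2, after lag $z_b$, demand is $\mathbb I[a\ne b]$.

Five indicator features suffice. The logs start with stock $T$ and use uniform prices, so each feature has frequency at least $1/10$. With $\mathcal U=\{1\}$, every policy is $(10,0)$-covered.

The optimal policy recovers $b$ from the features. At an index absent from the logs, $b\psi_i$ is independent of $b$ given the logs. The learner therefore errs at time 2 with probability at least $1/4$, and the average regret is at least $\gamma^2/4$. ∎

### F.2 Proof of Lemma 1

Every hidden period $s$ gives $Z_s=Y_s$, $\Delta_s=0$ and $Y_{s+1}=0$. Since $\pi$ is deterministic, induction shows that the conditioning fixes all observations and actions along the run.

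By Assumption 1, the law of $(D_b,X_{b+1},\dots,D_{t-1},X_t)$ given $H_b$ factors as
$$\prod_{j=b}^{t-1}p(dX_{j+1}\mid X_j)\ \prod_{j=b}^{t-1}P(dD_j\mid X_j,D_{j-1},A_j).$$
For each feature path, the second product is a probability law. It is therefore the conditional law of the demands. Integrating $q(D_{s-1})$ over $D_b\in E_b,\dots,D_{s-1}\in E_{s-1}$ gives the formula. ∎

### F.3 Proof of Lemma 2

**Step 1: Properties of the slices.** Given $k$, each period $t\in\{0,\dots,T-1\}$ is selected with probability $1/(2T-1)$. Within a slice, the pairs $(F_{kj},Y_{kj})$ are therefore i.i.d. Their law does not depend on $k$, and its nonblank part is $\frac{T}{2T-1}\mu$, which lies between $\mu/2$ and $\mu$.

Let $\mathcal G_k$ be generated by the offsets and by each underlying trajectory $j$ up to and including its action at time $s_j+k$. It contains none of that trajectory if $s_j+k<0$, and all of it if $s_j+k\ge T$. The design of slice $k$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, its nonblank outcomes are independent and follow the true transition law. They are $\mathcal G_{k+1}$-measurable.

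**Step 2: Concentration.** Fix $(u,c)$ and put $g_u=g\,\mathbb I[D\le u]$. Then
$$\mathbb E[m_{k,u}\mid\mathcal G_k]=\mathsf Pg_u(f)-\lambda\langle f,\Lambda_{k,u}^{-1}\theta_{g_u}\rangle .$$
The last term has absolute value at most $B\sqrt{\lambda\ell_{k,u}(f)}=\sqrt{\ell_{k,u}(f)/T}$.

The squared regression weights in $m_{k,u}$ sum to at most $\ell_{k,u}(f)$, and the event $\{k\in I_{u,c}\}$ lies in $\mathcal G_k$. By Hoeffding's lemma, the martingale differences
$$\mathbb I[k\in I_{u,c}]\big(m_{k,u}-\mathbb E[m_{k,u}\mid\mathcal G_k]\big)$$
are conditionally sub-Gaussian with variance proxy $c/4$. Their sum exceeds $\sqrt{Tc\kappa/2}$ in absolute value with probability at most $2e^{-\kappa}$.

Take a union bound over $(u,c)$. With probability at least $1-\delta(\kappa)$, every admissible average is within $(\sqrt2+1)\sqrt{c\kappa/T}$ of $\mathsf Pg_u(f)$. On this event, $\mathsf L^\kappa g(f)\le\mathsf Pg(f)$, which proves the first claim. On the same event, every admissible pair satisfies
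$$\mathsf Pg(f)-\mathsf L^\kappa g(f)\le\Pr(D_t>u\mid F_t=f)+6\sqrt{c\kappa/T}.\tag{10}$$

**Step 3: Choosing a pair.** Let $u(\cdot)$ be as in Definition 1. When $u(f)\ge0$, put
$$\bar\ell(f)=\frac1T\sum_k\min\{1,\ell_{k,u(f)}(f)\},\qquad \eta(f)=\mathbb E\,\bar\ell(f).$$
Otherwise put $\eta(f)=0$.

If $\bar\ell(f)\le1/2$, let $c$ be the smallest grid value that is at least $2\bar\ell(f)$. Then $c\le4\bar\ell(f)+1/N$. At most $T\bar\ell(f)/c\le T/2$ slices have $\ell_{k,u(f)}(f)>c$, so $(u(f),c)$ is admissible. If instead $\bar\ell(f)>1/2$, the left side of (10) is at most $1\le2\bar\ell(f)$.

Jensen's inequality now proves the second claim with
$$e_\kappa(f)=\Pr\big(D_t>u(f)\mid F_t=f\big)+2\eta(f)+6\sqrt{\kappa\,(4\eta(f)+1/N)/T}+\delta(\kappa).\tag{11}$$
When $u(f)=-1$, the claim holds because the first term equals 1.

**Step 4: Averaging over the policy.** Let $(F_j,Y_j)$, for $j=0,\dots,M$, be i.i.d. slice records, and define
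$$a_i=\Big\langle F_i,\Big(\lambda I+\sum_{j\ne i:\,Y_j\ge Y_i}F_jF_j^\top\Big)^{-1}F_i\Big\rangle .$$
If $Y_0\ge u(F_0)\ge0$, every record with $Y_j\ge Y_0$ also has $Y_j\ge u(F_0)$. The quantity $\ell_{k,u(F_0)}(F_0)$, computed from records $1,\dots,M$, is then at most $a_0$. Coverage, Step 1 and exchangeability give
$$\int\eta(f)\,d^\pi(df)\le2C\,\mathbb E\min(1,a_0)=\frac{2C}{M+1}\,\mathbb E\sum_{i=0}^M\min(1,a_i).$$

Sort the records by decreasing stock, breaking ties arbitrarily. Define $a_i'$ like $a_i$, but using only the records that precede $i$. Then $a_i\le a_i'$. The inequality $\min(1,x)\le2\ln(1+x)$ and the matrix determinant lemma yield
$$\sum_i\min(1,a_i)\le2\sum_i\ln(1+a_i')=2\ln\det\Big(I+\lambda^{-1}\sum_iF_iF_i^\top\Big).$$
Apply Hadamard's inequality in an eigenbasis of $\Sigma$, and then Jensen's inequality. Since $\mathbb E F_iF_i^\top\preceq\Sigma$ and $M+1\le N$, the expected log-determinant is at most $d_{\rm eff}$. Since also $M+1\ge N/K^2$, we obtain $\int\eta(f)\,d^\pi(df)\le4\beta$.

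Finally, integrate (11) against $d^\pi$. Jensen's inequality, $1/N\le\beta$ and $6\sqrt{17}\le25$ give the last claim. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Bagnell, J. A., Kakade, S., Ng, A. and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.

Bensoussan, A., Çakanyıldırım, M. and Sethi, S. (2007). A multiperiod newsvendor problem with partially observed demand. *Mathematics of Operations Research* 32(2).

Bu, J., Simchi-Levi, D. and Wang, L. (2023). Offline pricing and demand learning with censored data. *Management Science* 69(2).

Chen, J., Jin, S. and Qin, H. (2026). The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

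Gundem, K. and Qi, Z. (2025). Offline dynamic inventory and pricing strategy: Addressing censored and dependent demand. arXiv:2504.09831.

Han, Y., Fan, X., Zhang, J. and Zhou, Z. (2026). Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Kearns, M., Mansour, Y. and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Kumar, R. and Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Lee, H. and Jamieson, K. (2026). Minimax optimal strategy for delayed observations in online reinforcement learning. Preprint.

Lee, J., Agarwal, A., Dann, C. and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.

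Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* 360.

Qin, H., Simchi-Levi, D. and Zhu, R. (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.

Smallwood, R. and Sondik, E. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21(5).

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression. *JMLR* 16.

Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

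Zhu, Y. and Lu, Y. (2026). A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.
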